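\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\TEL}{\operatorname{TEL}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\CR}{\operatorname{CR}}
\newcommand{\Rdet}{R_{\mathrm{det}}}

\title{The Leading Constant and the Memory Dependence of the\\
Deterministic Competitive Ratio for\\ Fully Online KV-Cache Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Jaillet et al., nonpreemptive LLM requests with known lengths
arrive online and share a KV cache of size $M$.  Write $\Rdet(n,M)$ for the best
deterministic competitive ratio for total latency on $n$ requests.  D'Ambrosio
placed $\Rdet(n)=\sup_M\Rdet(n,M)$ between $(n-1)/12$ and $n$ and left the
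dependence on $M$ open.  We determine both the leading constant and that
dependence.  With $\varphi=(1+\sqrt5)/2$ and $m=\min\{n,M\}$,
\[
  \Rdet(n)=\frac n\varphi+O\bigl(\sqrt{n\log n}\bigr),
  \qquad
  \Rdet(n,M)=\Theta\bigl(m+\sqrt{n\log m}\bigr)
  \quad(n\geq2,\ M\geq5),
\]
where the implied constants are absolute.  For $2\leq M\leq4$ the ratio is
bounded.  The schedulers behind the displayed bounds solve offline subproblems
exactly, with no polynomial running-time guarantee, and have a parameter tuned
to $n$, as the definition of $\Rdet$ allows.  Without tuning, we still obtain
$(1/\varphi+\varepsilon)n$ for all large $n$, and $O(\sqrt{nM})$ for all $n$.
For large $M$, we prove that no single scheduler attains the two-parameter
bound for every $n$.
\end{abstract}

\section{Introduction}

An LLM server decodes many requests in parallel, and all of them keep their
keys and values in one memory.  Each decoded token enlarges the footprint of
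its request until the request ends.  Admitting a request therefore commits an
increasing amount of memory before the server knows what will arrive next.

Jaillet et al.~\cite{Jaillet} modeled this as an online problem with total
end-to-end latency as the objective, and gave an $\Omega(\sqrt n)$ deterministic
lower bound for $n$ requests.  D'Ambrosio~\cite{DAmbrosio} showed that the
optimal ratio at the worst memory size lies between $(n-1)/12$ and $n$.  That
lower bound takes the memory $M$ to be quadratic in $n$, and the upper bound
comes from serving one request at a time.  The main question left
in~\cite{DAmbrosio} is the ratio as a function of both $n$ and $M$.

We answer that question up to absolute constants, and we show that the
worst-memory ratio is asymptotic to $n/\varphi\approx0.618\,n$.  Two effects
govern the answer.  The first is commitment: one long request can block
everything that arrives after it starts.  This costs a factor of order
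$m=\min\{n,M\}$, and the best time to start the long request determines the
constant $1/\varphi$.  The second is packing: a scheduler that batches the wrong
requests together wastes capacity that it cannot recover while the load stays
full.  This costs a factor of order $\sqrt{n\log m}$ as soon as $M\geq5$.

One scheduler matches both effects.  It divides time into windows, replays an
optimal schedule for each window after a short lag, and sets aside the few
requests that cross a window boundary.  It also holds back any request that
accounts for more than a $1/\varphi$ fraction of the output seen so far.

\paragraph{Contribution and scope.}
Theorem~\ref{thm:constant} closes the asymptotic factor-$12$ gap
of~\cite{DAmbrosio}.  Theorem~\ref{thm:memory} gives the order of the ratio for
every pair $(n,M)$.  In particular, the ratio is linear exactly when
$M=\Omega(n)$, and it is $\Theta(\sqrt n)$ at each fixed $M\geq5$.  The ratio
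of~\cite{DAmbrosio} takes an infimum over schedulers separately for each $n$,
and our upper bounds use this freedom.  Theorem~\ref{thm:uniform} treats
schedulers chosen independently of $n$.  All results concern deterministic
schedulers with unrestricted computation, and the lower bounds use prompts
comparable to $M$.

\section{Model and competitive ratio}\label{sec:model}

We keep the definitions of~\cite{DAmbrosio}.  The memory is an integer $M\geq2$.
A request $q=(a_q,s_q,o_q)$ is revealed at its integer arrival time $a_q\geq0$.
Its \emph{type} $(s_q,o_q)$ consists of positive integer prompt and output
lengths with $s_q+o_q\leq M$.  We call $o_q$ the \emph{length} of $q$.  A
schedule picks integer starts $b_q\geq a_q$.  Request $q$ is then active in the
rounds $b_q\leq t<C_q=b_q+o_q$, and in round $t$ it uses $s_q+(t-b_q)+1\geq2$
units of memory.  The total use in a round may not exceed $M$.  The cost is
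$\TEL=\sum_q(C_q-a_q)$.  Equivalently, each round costs the number of requests
that have arrived and are unfinished when it begins.  The minimum cost of an
instance $I$ is $\OPT(I)$.

A \emph{scheduler} at memory $M$ maps every finite instance to a feasible
schedule.  It must be causal: the starts up to time $t$ depend only on the
requests that arrive up to time $t$.  Put
\[
  \CR_A(n,M)=\sup_{|I|=n}\frac{\TEL(I;A)}{\OPT(I)},\qquad
  \Rdet(n,M)=\inf_A\CR_A(n,M),\qquad
  \Rdet(n)=\sup_M\Rdet(n,M).
\]
Logarithms are to base two, and ties are broken by a fixed rule on request
labels.  We write $c=1/\varphi$, so that $c>1/2$ and $1/c=1+c$.

For an $n$-request instance let $F=\OPT(I)$ and $P=\sum_qo_q$.  Then
$n\leq P\leq F$.  Restricting an optimal schedule shows that
\begin{equation}\label{eq:super}
  \sum_i\OPT(I_i)\leq\OPT(I)
  \qquad\text{for pairwise disjoint }I_i\subseteq I.
\end{equation}

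\begin{theorem}\label{thm:constant}
For all $n\geq2$,
\[
  1+\frac{n-1}{\varphi}\leq\Rdet(n)\leq\frac n\varphi+100\sqrt{n\log n}.
\]
\end{theorem}

\begin{theorem}\label{thm:memory}
Let $n\geq2$ and $m=\min\{n,M\}$.  If $M\geq5$, then
\[
  \Rdet(n,M)=\Theta\bigl(m+\sqrt{n\log m}\bigr),
\]
with constants independent of $n$ and $M$.  If $2\leq M\leq4$, then
$\Rdet(n,M)\leq11$.
\end{theorem}

\begin{theorem}\label{thm:uniform}
The following hold for schedulers chosen independently of $n$.
\begin{enumerate}
\item[(a)] For each $\varepsilon>0$ there is $n_0$ such that, at every memory
$M$, some scheduler $A$ has $\CR_A(n,M)\leq(1/\varphi+\varepsilon)n$ for all
$n\geq n_0$.
\item[(b)] At every memory $M$, some scheduler $A$ has
$\CR_A(n,M)\leq18\sqrt{nM}$ for all $n$.
\item[(c)] If $M\geq1000$, every scheduler $A$ has
$\limsup_{n\to\infty}\CR_A(n,M)/\sqrt n=\Omega(M^{1/6})$.
\end{enumerate}
\end{theorem}

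\section{The windowed upper bound}\label{sec:upper}

Fix an integer parameter $\nu\geq2$ and set
\[
  \lambda=\log\min\{\nu,M\}\geq1,\qquad \theta=\sqrt{\lambda/\nu}.
\]
Note that $\theta\nu=\lambda/\theta\geq1$.  We construct a scheduler $A_\nu$ with
\begin{equation}\label{eq:upper}
  \CR_{A_\nu}(n,M)\leq\min\{cn,M\}+100\,\theta n
  \qquad\text{for every }n\geq\nu.
\end{equation}

\subsection{Windows, blocks, and deferred requests}

The following procedure only classifies requests.  It does not depend on which
of them have actually started.  Let $G(t)$ be the optimal cost of the requests
arriving strictly before $t$, and let $\tau$ be a nondecreasing function with
positive integer values.

Put $u_1=0$ and $T_0=1$.  Given $u_i$, let $T_i$ be the least integer
$T\geq T_{i-1}$ with $T\geq\tau(G(u_i+2T))$, and put $d_i=u_i+2T_i$.  At time
$d_i$, compute an optimal schedule $\sigma_i$ for the requests arriving in the
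\emph{window} $[u_i,d_i)$.  Such a request \emph{crosses} an integer $u$ if it
arrives before $u$ and completes after $u$ in $\sigma_i$.  Let $u_{i+1}$ be an
integer in $(u_i+T_i,d_i]$ crossed by the fewest requests.  The requests
arriving in $[u_i,u_{i+1})$ are \emph{classified} at time $d_i$.  Those that
cross $u_{i+1}$ are \emph{deferred}, and the others form a \emph{block}.

To run a block, replay consecutively the rounds of $\sigma_i$ in which one of
its requests is active, omitting all other requests.  With nothing else active,
this is feasible at any time from $d_i$ on.  The number of these rounds is the
\emph{length} of the block.  It is at most the total length of its requests, and
deleting requests cannot increase it.

\begin{lemma}[Windows]\label{lem:windows}
The procedure is causal.  With $\Delta=2\tau(F)$, it has these properties.
\begin{enumerate}
\item[(a)] Each request is classified within $\Delta$ rounds of its arrival.
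\item[(b)] Each block has length at most $\Delta$.  The blocks formed at times
in $[t',t]$ have total length at most $t-t'+\Delta$.
\item[(c)] For $g,T>0$, the windows with $G(d_i)\leq g$ and $T_i\geq T$ defer at
most $2g/T$ requests in total.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $G\leq F$, induction shows that $T_i$ exists and is at most $\tau(F)$.
Thus $d_i-u_i\leq\Delta$, which gives (a).  Every candidate for $d_{i+1}$ is
later than $d_i$, so the candidates can be tested as time passes.

The schedule $\sigma_i$ serves block $i$ inside $[u_i,u_{i+1})$.  These intervals
are disjoint, and they lie in $[t'-\Delta,t)$ when $d_i\in[t',t]$.  This gives
(b).

A request crosses no more integers than its latency.  Hence window $i$ defers
at most $F_i/T_i$ requests, where $F_i$ is the cost of $\sigma_i$.  We have
$u_{i+2}>u_i+T_i+T_{i+1}\geq d_i$, so windows whose indices have equal parity are
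disjoint.  By \eqref{eq:super}, the windows with $G(d_i)\leq g$ satisfy
$\sum F_i\leq2g$.  This gives (c).
\end{proof}

For $A_\nu$ we take $\tau(g)=\lceil\theta\max\{g,\nu\}\rceil$.  Assume from now on
that $n\geq\nu$.  Then $F\geq\nu$ and
\begin{equation}\label{eq:Delta}
  2\theta F\leq\Delta\leq4\theta F.
\end{equation}

\begin{lemma}[Cost of deferral]\label{lem:psi}
The sum $\Psi=\sum_{q\text{ deferred}}\min\{F,\nu o_q\}$ is at most
$9\theta\nu F$.
\end{lemma}

\begin{proof}
Give window $i$ level $k\geq0$ if
$2^{-k-1}F<\max\{G(d_i),\nu\}\leq2^{-k}F$.  Such a window has
$T_i\geq\theta2^{-k-1}F$.  By Lemma~\ref{lem:windows}(c), each level defers at
most $4/\theta$ requests.

Suppose $\nu\leq M$.  There are at most $2\lambda$ levels $k<\lambda$, and they
contribute at most $8\lambda F/\theta=8\theta\nu F$.  The requests deferred at
the other levels all arrive before a time $d$ with $G(d)\leq F/\nu$.  Their total
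length is at most $F/\nu$, so they contribute at most $F\leq\theta\nu F$.

Suppose $M<\nu$, and put $y=F/\nu\geq1$.  At most $1+\log y$ levels occur, and
each deferred request contributes at most $F\min\{1,M/y\}$.  The function
$(1+\log y)/y$ decreases for $y\geq2$, so
\[
  (1+\log y)\min\{1,M/y\}\leq1+\log M\leq2\lambda.
\]
Hence $\Psi\leq8\lambda F/\theta=8\theta\nu F$.
\end{proof}

\subsection{The scheduler}

Let $P(t)$ be the total length of the requests arriving up to and including time
$t$.  A request $q$ is \emph{dominant} at time $t\geq a_q$ if $o_q>cP(t)$.  At
most one request is dominant at a time.  If $q$ is dominant at $t$, it is
dominant throughout $[a_q,t]$.

The scheduler keeps a first-in-first-out queue of \emph{items}.  Each block is
appended as an item when it is formed.  An unstarted deferred request $q$ is
\emph{promoted}, that is, appended as an item by itself, at the first time $t$
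from its classification on with $P(t)\geq\nu o_q$.  Requests that have already
started are deleted from queued items, and empty items are dropped.

The \emph{main lane} runs one item or one \emph{solo} request at a time, without
interruption.  At time $t$ the scheduler first records arrivals and updates the
queue.  If the main lane is free, it then follows the first applicable rule,
and idles if there is none.
\begin{enumerate}
\item[(R1)] If an unstarted dominant request $q$ has $t\geq a_q+co_q$, start it
solo.
\item[(R2)] If the queue is nonempty, remove its first item and run it.
\item[(R3)] If no unstarted request is dominant and some deferred request is
unstarted, start such a deferred request solo.
\end{enumerate}
While a request $q$ started by (R1) is active, there is also a \emph{side lane}.
An arrived, unstarted request $j$ is \emph{eligible} if, were it started now, it
would finish no later than $q$, and $j$ and $q$ together would never exceed
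memory $M$.  Whenever $q$ would be the only active request and some request is
eligible, the scheduler starts one eligible request.  The resulting schedule is
feasible and causal.

A promoted request has $\nu o_q\leq F$.  So its length is at most
$F/\nu\leq\Delta$, and all promoted requests together have length at most
$\Psi/\nu\leq5\Delta$.  With Lemma~\ref{lem:windows}(b), this gives, for
$t'\leq t$,
\begin{equation}\label{eq:load}
  \text{total length of the blocks formed in $[t',t]$ and of all promoted
  requests}\leq t-t'+6\Delta.
\end{equation}

Below, $b_j$ is the start of request $j$ under $A_\nu$.  Let $e_j$ be the time at
which $j$ joins the queue, or $e_j=b_j$ if it starts without having joined.

\begin{lemma}[Waiting outside the queue]\label{lem:outside}
Every request $j$ starts, and $b_j-e_j\leq2F$.  Moreover,
$\sum_j(e_j-a_j)\leq n\Delta+2\Psi$.
\end{lemma}

\begin{proof}
Let $j$ be classified at time $d$, and suppose it has not started by time
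$t\geq d$.  At most $P(t)$ of the rounds $d,\ldots,t$ contain an active request.
In any other of these rounds no rule applies although $j$ is queued or deferred.
So some unstarted $q$ is dominant and the round lies in $[a_q,a_q+co_q)$.  Each
$q$ accounts for at most $o_q$ such rounds.  Therefore
\[
  t+1-d\leq2P(t).
\]
This proves the first assertion.  It does not use $n\geq\nu$, so $A_\nu$
completes every finite instance.

If $j$ is not deferred, then $e_j\leq d\leq a_j+\Delta$.  If $j$ is deferred and
$e_j>d$, take $t=e_j-1$.  Since $j$ has not been promoted, $P(t)<\nu o_j$, and so
$e_j-d\leq2\min\{F,\nu o_j\}$.  Summing gives the second assertion.
\end{proof}

Call a round \emph{loaded} if, after the decisions at its beginning, an item is
running or queued.  In a loaded round the main lane is occupied, so some request
is active.  If $b_j>e_j$, all rounds of $[e_j,b_j)$ are loaded.  In that case let
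$J_j=[t_j,b_j)$ be the longest interval of loaded rounds with right endpoint
$b_j$.

\begin{lemma}[One blocking request]\label{lem:block}
If $b_j>e_j$, at most one solo request is active during $J_j$.  If $\ell$ is its
length, with $\ell=0$ when there is none, then $b_j-e_j\leq\ell+6\Delta$.
\end{lemma}

\begin{proof}
Suppose that two solo requests, first $q'$ and then $q$, are active during
$J_j$.  Then $q$ starts in a loaded round, hence by (R1).  Dominance gives
\[
  P(b_q)-o_q<(1/c-1)o_q=co_q\leq b_q-a_q.
\]
So no request is active in some round $t\in[a_q,b_q)$.  This round is not loaded,
so $t<t_j$.  No solo request starts in $[t,b_q)$, because $q$ is dominant and
unstarted there.  Thus $q'$ started before $t$ and finished by $t$, a
contradiction.

The remaining rounds of $J_j$ are spent on items appended at times in
$[t_j,e_j]$.  By \eqref{eq:load}, $b_j-t_j\leq\ell+e_j-t_j+6\Delta$.
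\end{proof}

Since $\ell<M$, this already suffices for the term $M$ in \eqref{eq:upper}.  The
term $cn$ needs the delay in (R1) and the side lane.

\begin{lemma}[Golden-ratio wait]\label{lem:golden}
All but at most $19\theta\nu$ requests $j$ satisfy $b_j-e_j\leq cF+9\Delta$.
\end{lemma}

\begin{proof}
If all lengths are at most $cF+\Delta$, apply Lemma~\ref{lem:block}.  Otherwise
let $q=(a,s,o)$ have $o>cF+\Delta$.  Fix an optimal schedule, with starts $b^*_j$
and completions $C^*_j$.  Put $w=b^*_q-a$ and $S=P-o$.  From
$o+w+S\leq F<(o-\Delta)/c$ we get
\begin{equation}\label{eq:slack}
  w+S+\Delta<co
  \qquad\text{and}\qquad S<(1-c)F<cF.
\end{equation}

Request $q$ is dominant at all times from $a$ on.  It is too long to belong to an
item or to use the side lane of another request.  So it starts by (R1), at a time
$b$.  No solo request starts in $[a,b)$, and an earlier one ends by $a+S<a+co$.
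Only an item begun before $a+co$ can therefore delay $q$, and
\begin{equation}\label{eq:start}
  a+co\leq b\leq a+co+\Delta.
\end{equation}

We exclude two sets of requests.  Call $j$ \emph{exceptional} if it joins the
queue at a time $e_j>\max\{a,a_j+\Delta\}$.  Such a request is promoted strictly
after its classification, so $\nu o_j>P(e_j-1)\geq o>F/2$.  By
Lemma~\ref{lem:psi}, there are at most $18\theta\nu$ exceptional requests.

Put $t^*=a+o-2\Delta$, and call $j$ \emph{late} if $a_j<t^*$ and $C^*_j>C^*_q$.  A
late request has latency greater than $2\Delta$ in the optimal schedule.  The
number of late requests is thus at most
\begin{equation}\label{eq:late}
  \frac{F-o}{2\Delta}\leq\frac1{4\theta}\leq\theta\nu.
\end{equation}

\emph{Claim.}  If $j$ joins the queue, is not exceptional, and has $b_j>b$ and
$C^*_j\leq C^*_q$, then $j$ runs in the side lane of $q$ and $b_j\leq e_j+S$.

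Every round of $[e_j,b)$ is loaded and so has an active request other than $q$.
Hence $e_j\geq b-S>a+w+\Delta$, by \eqref{eq:slack} and \eqref{eq:start}.  As $j$
is not exceptional, $a_j\geq e_j-\Delta>b^*_q$.  The optimal schedule therefore
runs $j$ entirely during $q$, starting it at least $a_j-a-w$ rounds after $q$.
For $\max\{b,e_j\}\leq t\leq e_j+S$ we have
\[
  t-b\leq(a_j+\Delta+S)-(a+co)<a_j-a-w.
\]
The memory of $q$ increases with its age, so $j$ also fits at this smaller
offset.  Thus, at each such $t$, request $q$ is active and $j$ is eligible unless
it has started.  If $b_j>e_j+S$, then each of the $S+1$ rounds
$e_j,\ldots,e_j+S$ would have an active request other than $q$.  This is
impossible, and the claim follows.

Now let $j$ be neither exceptional nor late, with $b_j>e_j$.  If $q$ is not active
during $J_j$, Lemma~\ref{lem:block} gives $b_j-e_j\leq S+6\Delta$, which suffices.
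So assume that $q$ is active during $J_j$, and hence $b_j>b$.  If
$C^*_j\leq C^*_q$, the claim suffices.  Otherwise $e_j\geq a_j\geq t^*$, because
$j$ is not late.

By Lemma~\ref{lem:block}, all rounds of $[b+o,b_j)$ are spent on items appended
by time $e_j$.  Consider a block among them that was formed before $t^*$.  Its
remaining requests arrived before $t^*$, are not exceptional, and did not use the
side lane.  By the claim they are late.  Each has length at most $\Delta$, so by
\eqref{eq:late} all such blocks take at most $(F-o)/2\leq c(F-o)$ rounds.  The
other items are covered by \eqref{eq:load}.  Therefore
\[
  b_j\leq b+o+c(F-o)+(e_j-t^*+6\Delta).
\]
Finally $b+o-t^*\leq co+3\Delta$ by \eqref{eq:start}, so
$b_j-e_j\leq cF+9\Delta$.
\end{proof}

By Lemmas~\ref{lem:psi} and~\ref{lem:outside} and by \eqref{eq:Delta},
\[
  \TEL(I;A_\nu)\leq P+n\Delta+2\Psi+\sum_j(b_j-e_j)
  \leq23\,\theta nF+\sum_j(b_j-e_j).
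\]
Lemma~\ref{lem:block} bounds the last sum by $n(M+6\Delta)\leq(M+24\theta n)F$.
Lemma~\ref{lem:golden}, with the bound $2F$ for each excluded request, bounds it
by $n(cF+9\Delta)+38\theta\nu F\leq(cn+74\theta n)F$.  This proves
\eqref{eq:upper}.  The choice $\nu=n$ gives the upper bounds in
Theorem~\ref{thm:constant} and, for $M\geq5$, in Theorem~\ref{thm:memory}.

\subsection{Memory at most four}

\begin{lemma}\label{lem:four}
If $2\leq M\leq4$, one scheduler has ratio at most $11$ for all $n$.
\end{lemma}

\begin{proof}
If $M\leq3$, no two requests overlap and all lengths are at most two.  A schedule
that never idles needlessly minimizes the remaining total length at all times.
It therefore has at most twice as many unfinished requests as any other schedule.

Let $M=4$.  Call the requests of type $(1,1)$ guests and all others hosts.  A
host uses at least three units in its last round, so two hosts never overlap.
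Hosts with prompt length at least two form class 1, type $(1,3)$ is class 2, and
type $(1,2)$ is class 3.  Whenever no host is active, the scheduler starts a
waiting host of least class.  In every round it adds as many waiting guests as
fit.

Give an active round of a request weight $1/2$ if the request uses two units in
it, and weight $1$ otherwise.  A feasible round processes weight at most $1$.
Consider the requests that have arrived by time $t$, at the end of round $t$.
Let $Q(t)$ be the number unfinished, $W(t)$ their remaining weight, and $V(t)$ the
remaining weight of the hosts.  Let $H_k(t)$ be the remaining length of the hosts
of class at most $k$.  All of these vanish at $t=-1$.  Stars refer to an optimal
schedule.

Let $t'\leq t$ be the last round in which no host is active or a host of class
greater than $k$ starts, with $t'=-1$ if there is none.  Then $H_k(t')=0$, and all
but at most two rounds of $(t',t]$ serve a host of class at most $k$.  Hence
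$H_k(t)\leq H_k^*(t)+2$.  Whole hosts of the three classes have weight $1$, $5/6$,
and $3/4$ per unit of length, and at most one host is partly served.  So in every
schedule
\[
  0\leq V-\bigl(\tfrac16H_1+\tfrac1{12}H_2+\tfrac34H_3\bigr)\leq\tfrac13.
\]
It follows that $V(t)\leq V^*(t)+3$ for all $t$.

Next let $t''\leq t$ be the last round that leaves no guest waiting, again
allowing $-1$.  Then $W(t'')=V(t'')\leq W^*(t'')+3$, and every round of $(t'',t]$
processes weight exactly $1$.  Thus $W(t)\leq W^*(t)+3$.  An unfinished request
has remaining weight between $1/2$ and $5/2$, so $Q(t)\leq5Q^*(t)+6$.  If
$Q(t)>0$, some request is active in round $t$, and there are at most $P\leq F$
such rounds.  Hence $\TEL=n+\sum_tQ(t)\leq5F+6F$.
\end{proof}

\section{The commitment lower bound}\label{sec:commit}

We refine the one-long-request construction of~\cite{Jaillet,DAmbrosio}.  The
short requests arrive one per round, and the moment at which they begin depends
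on how long the scheduler waited.  A \emph{blocker} of length $\ell$ is a request
of type $(M-\ell,\ell)$.  A blocker of length one fills the memory.

\begin{lemma}\label{lem:commit}
For all $n,M\geq2$,
\[
  \Rdet(n,M)\geq\bigl(1+c(n-1)\bigr)\frac{M-1}{M-1+2n}\geq\frac{\min\{n,M\}}{10}.
\]
\end{lemma}

\begin{proof}
Put $L=M-1$ and fix a scheduler.  Let $b$ be the time at which it starts the
request $(0,1,L)$ when nothing else arrives.  For a time $r>b$, add blockers of
length one at times $r,r+1,\ldots,r+n-2$.  By causality the long request still
starts at $b$.  The blockers occupy distinct rounds from $b+L$ on, so
\[
  \TEL\geq b+L+(n-1)(b+L+1-r).
\]

\emph{Early start.}  If $b\leq cL$, take $r=b+1$.  Since $L\geq c(b+L)$, the cost
is at least $(1+c(n-1))(b+L)$.  Serving the blockers on arrival and the long
request afterwards costs at most $b+L+2n$.

\emph{Late start.}  If $b>cL$, take $r=\max\{b+1,L\}$.  Then
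$b+L+1-r=\min\{L,b+1\}\geq cL$, so the cost is at least $(1+c(n-1))L$.  Serving
every request on arrival is feasible and costs $L+n-1$.

Both cases give the first inequality.  For the second, use $1+c(n-1)\geq cn$ and
$nL/(L+2n)\geq\min\{n,L\}/3\geq\min\{n,M\}/6$.
\end{proof}

Letting $M\to\infty$ completes the proof of Theorem~\ref{thm:constant}.

\section{The packing lower bound}\label{sec:packing}

It remains to force the term $\sqrt{n\log m}$.  We build instances that an
offline schedule clears by a known time, while the online scheduler falls behind.
A stream of blockers then keeps the scheduler from catching up.

\subsection{Large memory}

Fix integers $p,E\geq1$ with $M\geq1000pE$, and positive multiples
$h_1,\ldots,h_E$ of $p$.  The instance consists of $E$ consecutive
\emph{episodes} starting at time zero.  Episode $i$ lasts $4h_i$ rounds.  With
$x_i=\lfloor M/13\rfloor-2pi$, it uses the following requests.
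\begin{center}
\begin{tabular}{llll}
\toprule
Request & Type & Memory while active & Weight\\
\midrule
$r$-guest, $r\in\{2,3\}$ & $(rx_i-p,\,p)$ & in $(rx_i-p,\,rx_i]$ & $r$\\
$r$-host, $r\in\{0,2,3,6\}$ & $(M-rx_i-1,\,1)$ & $M-rx_i$ & $13-r$\\
\bottomrule
\end{tabular}
\end{center}
Blockers of length at most $p$ get weight $13$.  An active request of weight $w$
uses at least $w(x_E-p)$ units, and $x_E-p\geq M/13-4pE>M/14$.  So the active
requests of a round have total weight at most $13$.  The amount by which they
fall short of $13$ is the \emph{waste} of the round.  A round contains at most one
host or blocker.

Fix a scheduler $A$, and write $h=h_i$.  Episode $i$ opens with the arrival of
$3h/p$ $2$-guests and $2h/p$ $3$-guests.  One $6$-host arrives in each of its first
$h$ rounds.  Let $\alpha$ count those of these rounds in which $A$ runs a host with
three $2$-guests of this episode.  Let $\beta$ count those in which it runs a host
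with two $3$-guests of this episode.  One host arrives in each of the remaining
$3h$ rounds, as follows.
\begin{itemize}
\item If $\alpha\geq\beta$, they are all $2$-hosts.
\item If $\alpha<\beta$, they are $2h$ $3$-hosts followed by $h$ $0$-hosts.
\end{itemize}
Causality makes this instance well defined.

The comparator serves every host on arrival.  In the first case it runs the
$3$-guests in pairs beside the $6$-hosts, and then the $2$-guests one at a time.  In
the second case it runs the $2$-guests in triples, and then the $3$-guests one at a
time.  It wastes nothing and finishes all requests within the episode.  The
episode has at most $9h$ requests, and they cost the comparator at most
$4h+20h^2/p$.

Let $X_i$ be the number of hosts that $A$ has left unfinished at the end of episode
$i$.  Let $Y$ be its total waste over the $E$ episodes.

\begin{lemma}[Forced waste]\label{lem:waste}
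$Y\geq\sum_i(h_i-2X_i)$.
\end{lemma}

\begin{proof}
Consider a round of episode $i$ that has no waste and contains an $r$-host of that
episode.  The host is accompanied by at most three guests, of total weight $r$.  A
guest of weight $w$ from an earlier episode uses more than
$w(x_i+2p)-p\geq wx_i+3p$ units.  If one were present, the guests would use more
than $rx_i+3p-2p$ units and would not fit.  So all of them belong to episode $i$.

At most $X_i$ rounds of the episode lack a host of the episode.  Hence at least
$h-X_i-\alpha-\beta$ of the first $h$ rounds have positive waste.

If $\alpha\geq\beta$, at least $3h-X_i$ of the last $3h$ rounds contain a $2$-host
of the episode.  Its $2$-guests have at most $3h-3\alpha$ active rounds left.  So at
least $3\alpha-X_i$ further rounds have positive waste.  If $\alpha<\beta$, at least
$2h-X_i$ rounds contain a $3$-host of the episode, and its $3$-guests have at most
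$2h-2\beta$ active rounds left.  So at least $2\beta-X_i$ further rounds have
positive waste.  Waste is an integer, so the total is at least $h-2X_i$ in both
cases.
\end{proof}

A competitive scheduler can afford neither a large $X_i$ nor a large $Y$.

\begin{lemma}[Backlog tests]\label{lem:test}
Let $\Gamma_i=\sum_{j\leq i}h_j^2/p$.  For every integer
$N\geq18\sum_{j\leq E}h_j$ and every $i$,
\[
  X_i\leq\Bigl(2+\frac{40\Gamma_i}N\Bigr)\CR_A(N,M),
  \qquad
  Y\leq13\Bigl(2p+\frac{40\Gamma_E}N\Bigr)\CR_A(N,M).
\]
\end{lemma}

\begin{proof}
Cut the instance after episode $i$.  From then on release a blocker of length
$\ell$ every $\ell$ rounds, until there are exactly $N$ requests.  This does not
change the earlier decisions of $A$.  The number $k$ of blockers is at least
$N/2$.  The comparator serves them on arrival, so
\[
  \OPT\leq4\sum_{j\leq i}h_j+20\Gamma_i+k\ell\leq k\bigl(2\ell+40\Gamma_i/N\bigr).
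\]

Take $\ell=1$.  In each of the next $k$ rounds one blocker arrives and at most one
host or blocker is served.  So $A$ pays at least $kX_i$, which gives the first
bound.

Take $i=E$ and $\ell=p$.  Define the remaining work of a request as its weight
times its remaining length.  The comparator wastes nothing, so $A$ has remaining
work exactly $Y$ at the end of episode $E$.  Afterwards it removes at most $13$
per round, while $13p$ arrives at the start of every $p$ rounds.  Its remaining
work thus stays at least $Y$ for $kp$ rounds.  A request carries at most $13p$ of
it, so $A$ pays at least $kY/13$.  This gives the second bound.
\end{proof}

The logarithm comes from using episodes of $K$ different sizes.  Each size forces
the same amount of waste, whereas the contributions to $\Gamma_E$ form a geometric
series.

\begin{lemma}\label{lem:log}
If $K\geq1$ is an integer and $\min\{n,M\}\geq1000K^34^K$, then
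$\Rdet(n,M)\geq\sqrt{nK}/4264$.
\end{lemma}

\begin{proof}
Put $p=K2^K\leq\sqrt{nK}$, and choose a multiple $h$ of $p$ with
$\sqrt{nK}/2\leq h\leq\sqrt{nK}$.  For $k=1,\ldots,K$ in this order, use $2^{K-k}$
episodes with $h_i=2^kh$.  Then $E<2^K$, so $M\geq1000pE$.  Also
$\sum_ih_i=ph\leq K^{3/2}2^K\sqrt n\leq n/18$.  An episode with $h_i=2^kh$ has
\[
  \Gamma_i\leq\sum_{j\leq k}2^{K+j}h^2/p\leq2^{k+1}n.
\]

Let $R=\CR_A(n,M)$.  We may assume $R\leq h/324$, as the desired bound holds
otherwise.  Lemma~\ref{lem:test} with $N=n$ gives $X_i\leq81\cdot2^kR\leq h_i/4$.
Lemmas~\ref{lem:waste} and~\ref{lem:test} now yield
\[
  ph/2\leq Y\leq13(2p+80\cdot2^K)R\leq1066\,pR.
\]
Hence $R\geq h/2132\geq\sqrt{nK}/4264$.
\end{proof}

\subsection{Every memory from five on}

\begin{lemma}\label{lem:five}
If $M\geq5$, then $\Rdet(n,M)\geq\sqrt n/(420M^2)$ for all $n$.
\end{lemma}

\begin{proof}
The ratio is at least $1$, so assume $\sqrt n\geq120$, and put
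$k=\lfloor\sqrt n/15\rfloor$.  We use two guest types, indexed by memory use, and
three host types, indexed by length:
\[
  \mathsf g_2=(1,1),\quad \mathsf g_3=(2,1),\quad
  \mathsf h_2=(M-3,2),\quad \mathsf h_3=(M-4,3),\quad \mathsf h_4=(M-4,4).
\]
A host uses at least $M-1$ units in its last round, so two hosts never overlap.  At
most one guest fits beside a host.  A $\mathsf g_3$ fits only in the first round of
an $\mathsf h_3$ or $\mathsf h_4$.  A $\mathsf g_2$ fits only in their first two
rounds and in the first round of an $\mathsf h_2$.

At time zero release $2k$ copies of $\mathsf h_3$, $2k$ of $\mathsf g_3$, and $3k$
of $\mathsf h_2$.  Consider two continuations.
\begin{itemize}
\item In $I_1$, $3k$ copies of $\mathsf g_2$ arrive at time $6k$.  The comparator
runs each $\mathsf h_3$ with a $\mathsf g_3$, then each $\mathsf h_2$ with a
$\mathsf g_2$.  It finishes at $t_1=12k$.
\item In $I_2$, $2k$ copies of $\mathsf h_4$ arrive at time $6k$, and $2k$ more
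copies of $\mathsf g_3$ at time $14k$.  The comparator runs every $\mathsf h_2$,
then each $\mathsf h_4$ with a $\mathsf g_3$, then each $\mathsf h_3$ with a
$\mathsf g_3$.  It finishes at $t_2=20k$.
\end{itemize}
Fix a scheduler, and let $Z_r$ be its number of unfinished requests at time $t_r$
on $I_r$.  The hosts of $I_r$ have total length $t_r$, so at most $4Z_r$ rounds
before $t_r$ have no host.  Each of these serves at most $M/2$ guests.  Thus all but
at most $(2M+1)Z_r$ guests are served beside a host before $t_r$.

Suppose the scheduler starts $i$ copies of $\mathsf h_3$ and $j$ copies of
$\mathsf h_2$ before time $6k$.  These numbers are the same in both instances, and
$3i+2j\geq6k-4Z_1$.

In $I_1$ there are $5k$ guests, and $7k$ host rounds can hold a guest.  At least
$i-1+j$ of these rounds admit only a $\mathsf g_2$ and occur before any has arrived.
So $5k-(2M+1)Z_1\leq7k-(i-1+j)$.  Eliminating $j$ gives
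\[
  (2M+3)Z_1\geq k-i/2-1.
\]

In $I_2$, suppose $f$ copies of $\mathsf h_3$ and $f'$ copies of $\mathsf h_4$ start
in $[14k,20k)$.  Then $f\leq2k-i$ and $3f+4f'\leq6k+3$, so $f+f'\leq2k-(i-3)/4$.  At
most $f+f'$ of the last $2k$ guests are served beside a host before $t_2$.  Hence
\[
  (2M+1)Z_2\geq(i-3)/4.
\]
Adding twice this inequality to the previous display shows that
$Z_r\geq(k-3)/(7M)\geq\sqrt n/(210M)$ for some $r\in\{1,2\}$.

Extend that $I_r$ to $n$ requests by releasing one blocker of length one per round
from time $t_r$ on.  There are at least $n-11k\geq n/2$ blockers, and
$\OPT\leq11k\cdot20k+n\leq2n$.  Count an unfinished blocker as $1$ and any other
unfinished request as $2/M$.  A round of service lowers this count by at most $1$,
and each arriving blocker raises it by $1$.  So at least $2Z_r/M$ requests are
unfinished in each of at least $n/2$ rounds.  The ratio is at least
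$Z_r/(2M)\geq\sqrt n/(420M^2)$.
\end{proof}

We can now finish Theorem~\ref{thm:memory}.  Let $M\geq5$.  If $m\geq4000$, the
largest $K$ allowed in Lemma~\ref{lem:log} is $\Omega(\log m)$, so
$\Rdet(n,M)=\Omega(\sqrt{n\log m})$.  If $M<4000$, the same bound follows from
Lemma~\ref{lem:five}.  If $n<4000$, it follows from $\Rdet(n,M)\geq1$.
Lemma~\ref{lem:commit} supplies the term $m$, and Lemma~\ref{lem:four} covers
$M\leq4$.

\section{One scheduler for all request counts}\label{sec:uniform}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
(a) Choose $n_0=\nu\geq2$ with $100\sqrt{(\log\nu)/\nu}\leq\varepsilon$, and apply
\eqref{eq:upper}.

(b) Run the window procedure with $\tau(g)=\lceil\sqrt{M\max\{g,1\}}\,\rceil$, so
that $\Delta\leq4\sqrt{MF}$.  Append every block and every deferred request to the
queue upon classification, and use only rule (R2).  By
Lemma~\ref{lem:windows}(c), the windows with $2^{-k-1}F<G(d_i)\leq2^{-k}F$ defer at
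most $2^{(3-k)/2}\sqrt{F/M}$ requests.  Summing over $k\geq0$ gives at most
$10\sqrt{F/M}$ deferred requests, of total length at most $10\sqrt{MF}$.

Consider an item appended at time $e$, and let $t\leq e$ begin the uninterrupted
stretch of service in which it runs.  By Lemma~\ref{lem:windows}(b), it finishes by
$t+(e-t+\Delta)+10\sqrt{MF}$.  Every latency is therefore at most
$2\Delta+10\sqrt{MF}\leq18\sqrt{MF}$.  Since $F\geq n$, the ratio is at most
$18n\sqrt{M/F}\leq18\sqrt{nM}$.

(c) We apply the two backlog tests at different request counts.  Let
$z=\lfloor(M/1000)^{1/6}\rfloor$, let $y\geq18z^4$ be an integer, and set
\[
  p=z^4,\qquad E=z^2,\qquad h_1=\dots=h_E=z^4y,\qquad n=z^2y^2.
\]
Then $M\geq1000pE$, $n\geq18\sum_ih_i$, and $\Gamma_E=pn$.  Let $\rho$ be the larger
of the values of $\CR_A(N,M)/\sqrt N$ at $N=n$ and $N=pn$.  Suppose that
$\rho\leq z/168$.  The first bound of Lemma~\ref{lem:test}, at $N=pn$, gives
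$X_i\leq42\rho z^3y\leq h_i/4$.  Lemma~\ref{lem:waste} and the second bound, at
$N=n$, give
\[
  z^6y/2\leq Y\leq546\,\rho z^5y.
\]
So $\rho\geq z/1092$ in every case.  Letting $y\to\infty$ proves (c).
\end{proof}

\section{Related work and scope}\label{sec:related}

The nearest result is D'Ambrosio's bound $(n-1)/12\leq\Rdet(n)\leq n$
\cite{DAmbrosio}, which strengthened the lower bound of Jaillet et
al.~\cite{Jaillet}.  Other guarantees for growing KV caches assume that all requests
are present at the start~\cite{WangYeZhou,FengYangZhang}, or permit restarts and
measure total completion time~\cite{FengLiuYangZhang}.  They do not give upper bounds
on $\Rdet(n,M)$.

Trapping a scheduler behind one long job is the classical argument for nonpreemptive
flow time on a single machine~\cite{KTW}.  Geng, Sun, Yang, and Zhang~\cite{Geng}
study nonpreemptive flow time on identical machines and show that knowledge of $n$
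matters there too.  They keep a few large jobs apart and move them into the main
stream once larger ones appear.  Our promotion rule is a variant of that idea.
Singling out a job that carries a $1/\varphi$ share of the work, and delaying it by a
$1/\varphi$ fraction of its length, goes back to Hoogeveen and Vestjens~\cite{HV} for
maximum delivery time.  Collecting arrivals and passing them to an offline algorithm
is a standard technique~\cite{SWW}, used for maximum response time in a switch
in~\cite{JRS}.  Section~\ref{sec:upper} adds the choice of boundaries with few
crossings and the side lane, which is needed in our proof because the optimum can
batch other requests with the dominant one.

Dinitz and Moseley~\cite{DM} prove an $\Omega(\sqrt n)$ bound under matching
constraints by offering two continuations and sustaining the resulting backlog.
Lemma~\ref{lem:five} and each episode of Section~\ref{sec:packing} follow this
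pattern with a single memory constraint.  Accumulating backlog over logarithmically
many scales before a final stream is familiar from Leonardi and Raz~\cite{LR}.  For
preemptive jobs that each occupy a fixed number of servers, Vaze~\cite{Vaze} gives a
lower bound linear in the number of servers.

Some questions remain.  The second-order term of $\Rdet(n)$ is only known to lie
between a positive constant and $O(\sqrt{n\log n})$.  For a scheduler chosen
independently of $n$, Theorem~\ref{thm:uniform} leaves the coefficient of $\sqrt n$
between the orders $M^{1/6}$ and $M^{1/2}$.  Our lower bounds do not address prompts
that are small relative to $M$, and we make no polynomial running-time claim for the
windowed schedulers.  Unlike those of~\cite{DAmbrosio}, the proofs here have not been
machine-checked.

\end{document}
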